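# An exact series for peak detection power in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of peak detection is the probability that a Gaussian random field with a signal has a local maximum above a threshold. Its usual approximation, the expected number of such maxima, is the first term of the Rice series. We prove that this series converges to the exact power in every dimension $N$, at every threshold, for analytic signals and non-degenerate analytic noise.

The main step is a sharp tail bound for the number of critical points in a bounded domain. The probability of at least $k$ critical points is at most $C\exp\{-ck^{1+1/N}(\log k)^{-N}\}$. For entire fields of finite order, such as white noise smoothed with a Gaussian kernel, it is at most $C\exp\{-ck^{1+1/N}\log k\}$. Both orders are attained, and the series can diverge for $C^\infty$ noise. For Gaussian-kernel noise on large domains, we also prove that the number of peaks concentrates at a rate exponential in the volume.

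**Keywords:** power calculations, peak detection, Gaussian random field, Rice series, critical points, overcrowding.

## 1 Introduction

In brain imaging, evidence of a signal is often summarized by the high local maxima of a smooth test statistic field. Random field theory supplies thresholds for these maxima (Cheng and Schwartzman, 2017, 2018). To plan a study, one also needs the probability that a given signal produces a maximum above the threshold.

Let $M_u$ be the number of local maxima above $u$ in the search domain, so that the power is $\mathbb P[M_u\ge1]$. Zhao, Cheng and Schwartzman (2023) bounded it between $\mathbb E[M_u]-\frac12\mathbb E[M_u(M_u-1)]$ and $\mathbb E[M_u]$. They showed that the bounds merge for small domains, large thresholds and sharp signals, and pointed out that no formula computes the power directly. Their bounds are the first two partial sums of the *Rice series*
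$$
\mathbb P[M_u\ge1]\overset{?}{=}\sum_{j\ge1}(-1)^{j+1}\,\mathbb E\binom{M_u}{j},\tag{1}
$$
in which every term is a Kac–Rice integral. The series converges absolutely if and only if $\mathbb E[2^{M_u}]<\infty$. An exact formula of this kind therefore requires exponential moments for the number of peaks.

In one dimension this is well understood. Azaïs and Wschebor (2002) proved convergence of the corresponding series for upcrossings. Krishnapur (2006) and Priya (2020) estimated the probability of unusually many zeros. Basu et al. (2020) proved exponential concentration of the number of zeros on long intervals.

For $N\ge2$ much less is known. First moments can be computed for isotropic fields (Cheng and Schwartzman, 2018; Kuriki, Matsubara and Iso, 2026). They give upper bounds for the tail of the maximum (Azaïs and Pham, 2013) and asymptotic inference for sharp peaks (Green and Taylor, 2025). Beliaev, McAuley and Muirhead (2024) bounded the third moment of the number of critical points. Gass and Stecconi (2024) and Ancona and Letendre (2023) proved that all moments are finite for smooth non-degenerate fields. To our knowledge, no exponential moment has been established for $N\ge2$, even for Gaussian-kernel noise.

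The obstacle is that the one-dimensional proofs use Rolle's theorem or Jensen's formula to show that a function with many zeros is small. In several variables, the growth of a holomorphic map does not bound its number of zeros (Cornalba and Shiffman, 1972). Only a coarse count, which ignores nearly degenerate zeros, can be bounded in this way (Buhovsky et al., 2024).

In this article we determine the order of the logarithmic tail of the number of critical points of an analytic Gaussian field, in every dimension (Theorems 1 and 3). This proves (1), with a truncation error that is uniform in $u$ (Theorem 2). For large domains we obtain exponential moment bounds and concentration at the order of the volume (Theorems 4 and 5).

The proof has three steps.

1. If there are many critical points, most of them have a very small Hessian determinant.
2. Among critical points with determinants of a given size, a fixed fraction can be selected whose joint gradient law is far less degenerate than those determinants.
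3. The Kac–Rice formula makes such a configuration very unlikely.

The second step is the new one. It rests on a Schwarz lemma in the tradition of Skoda (1977) and Waldschmidt (1977), derived from the Ohsawa–Takegoshi theorem in the manner of Demailly (1992).

Section 2 gives the setup and a first moment bound. Section 3 contains the deterministic interpolation results. Section 4 treats a fixed domain and Section 5 a growing one. Section 6 discusses the scope of the results.

## 2 Power and Critical Points

### 2.1 Setup

Let $D\subset\mathbb R^N$ be a non-empty bounded open set with volume $|D|$. Let $X(s)=Z(s)+\theta(s)$, where $Z$ is a centered Gaussian field and $\theta$ is the mean function. Write $\mathcal H$ for the Cameron–Martin space of $Z$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.** There is an open set $\Omega\subset\mathbb C^N$ containing $\overline D$ such that $\theta$ extends holomorphically to $\Omega$ and $Z$ extends to a Gaussian random holomorphic function on $\Omega$.

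We say that $X$ has *finite order* if $\Omega=\mathbb C^N$ and, for some $\beta>0$,
$$\mathbb E\sup_{|z|\le R}|X(z)|\le\exp(CR^\beta),\qquad R\ge1 .$$

**Assumption 2.** There is a complex-valued function $\psi$ with no zeros on $\overline D$ such that, for every multi-index $\alpha$, the real and imaginary parts of $s^\alpha\psi(s)$ belong to $\mathcal H$ with norms at most $(2+|\alpha|)^{C(1+|\alpha|)}$.

Neither assumption requires stationarity. For stationary noise they are easy to check.

**Proposition 1.** *Let $Z$ be stationary with spectral measure $\nu$.*

(i) *If $\int e^{a|\omega|}d\nu<\infty$ for some $a>0$, then $Z$ satisfies Assumption 1. If $\int \exp(|\omega|^{1+a})d\nu<\infty$, then $Z$ has finite order.*

(ii) *If $\nu$ dominates a positive multiple of Lebesgue measure on some ball, then Assumption 2 holds.*

*Proof.* The spectral representation extends $Z$ holomorphically, with $\mathbb E|Z(z)|^2=\int e^{-2\omega\cdot\operatorname{Im}z}d\nu$. Part (i) follows from the mean value inequality and Young's inequality.

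For (ii), take a nonzero function $\chi\ge0$ supported in the ball, with $\|\partial^\alpha\chi\|_\infty\le C^{1+|\alpha|}(|\alpha|!)^2$. Put $\psi(s)=\int e^{i\omega\cdot s}\chi(\omega)d\omega$. If the support of $\chi$ is small enough, $\psi$ has no zeros on $\overline D$. The real and imaginary parts of $s^\alpha\psi$ have $\mathcal H$-norm at most $C\|\partial^\alpha\chi\|_{L^2}$. ∎

In particular, Gaussian-kernel noise with a paraboloidal or Gaussian mean satisfies both assumptions and has finite order. These are the simulation models of Zhao, Cheng and Schwartzman (2023).

### 2.2 Peak detection

Let $\mathcal N(D)$ be the number of critical points of $X$ in $D$. For $u\in[-\infty,\infty)$, let $M_u\le \mathcal N(D)$ be the number of local maxima in $D$ with height above $u$.

Let $T\subset\overline D$ be finite. Let $P_x$, $x\in T$, be polynomials with $P_x(y)=\delta_{xy}$ for $y\in T$. The functions
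$$
f_{x,a}(s)=\operatorname{Re}\Big[\frac{\psi(s)}{\psi(x)}P_x(s)^2(s_a-x_a)\Big],\qquad a=1,\dots,N,\tag{2}
$$
belong to $\mathcal H$. The gradient of $f_{x,a}$ is the unit vector $e_a$ at $x$, and it is zero at the other points of $T$. Hence the covariance matrix $\Sigma(T)$ of $(\nabla Z(x))_{x\in T}$ is non-singular. It follows that all critical points are almost surely non-degenerate (Azaïs and Wschebor, 2009, Proposition 6.5).

The Kac–Rice formula (ibid., Theorem 6.4), applied to $j$-tuples of distinct points, gives $\mathbb E\binom{M_u}{j}=S_j(u)$, where
$$
S_j(u)=\frac1{j!}\int_{D^j}\mathbb E\Big[\prod_{i=1}^j|\det\nabla^2X(s_i)|\,\mathbf 1_{\{\nabla^2X(s_i)\prec0,\ X(s_i)>u\}}\,\Big|\,\nabla X(s_1)=\dots=\nabla X(s_j)=0\Big]p_{s}(0)\,ds.\tag{3}
$$
Here $p_s$ is the density of $(\nabla X(s_1),\dots,\nabla X(s_j))$.

We will need a quantitative form of the non-singularity. Let $f_{x,a}$ be any elements of $\mathcal H$, and let $\Xi$ be the square matrix with entries $\partial_bf_{x,a}(y)$, for $x,y\in T$. These entries are the covariances between the variables $\partial_bZ(y)$ and the Gaussian variables that represent the $f_{x,a}$. The Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality give
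$$
\det\Sigma(T)\ge(\det\Xi)^2\prod_{x,a}\|f_{x,a}\|_{\mathcal H}^{-2}.\tag{4}
$$

### 2.3 Flat critical points

Define the *flatness* of a critical point by
$$J(x)=-\log|\det\nabla^2X(x)|.$$
Let $E(m,\ell)$ be the event that $D$ contains a set $T$ of $m$ non-degenerate critical points such that $J(x)\ge\ell$ on $T$ and $\det\Sigma(T)>e^{-m\ell}$.

**Lemma 1.** *For all $m\ge1$ and $\ell>0$,*
$$\mathbb P[E(m,\ell)]\le\frac{|D|^m}{m!}\,e^{-m\ell/2}.$$

*Proof.* Let $O\subset D^m$ be the open set of tuples with $\det\Sigma>e^{-m\ell}$. At each point of $O$, the vector $\mathbf F(s)=(\nabla X(s_1),\dots,\nabla X(s_m))$ has a density bounded by $e^{m\ell/2}$.

Fix $\eta>e^{-m\ell}$. On $E(m,\ell)$, the map $\mathbf F$ has at least $m!$ non-degenerate zeros in $O$ at which its Jacobian has modulus less than $\eta$. Let $B_\epsilon$ be the ball of radius $\epsilon$ about the origin of $\mathbb R^{Nm}$. By the inverse function theorem, the number of such zeros is at most
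$$
\liminf_{\epsilon\to0}\ \eta\,\frac{|\{s\in O:\mathbf F(s)\in B_\epsilon\}|}{|B_\epsilon|}.
$$
By Fatou's lemma, this has expectation at most $\eta|D|^me^{m\ell/2}$. Let $\eta\downarrow e^{-m\ell}$. ∎

## 3 Interpolation at Critical Points

This section is deterministic, and its constants depend only on $N$. Let $\mathbb B_R\subset\mathbb C^N$ be the open ball of radius $R\ge R_0:=64N$ about the origin. Let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb B_R$. All finite sets lie in the closed unit ball.

### 3.1 Separated sets

For $L\ge0$, call a finite set $T$ *$L$-separated* if for each $x\in T$ there is a holomorphic function $g_x$ on $\mathbb B_R$ with
$$\|g_x\|_\infty\le e^L,\qquad g_x(y)=\delta_{xy}\quad (y\in T).$$

The first lemma uses the classical Bezoutian determinant.

**Lemma 2.** *Let $F:\mathbb B_R\to\mathbb C^N$ be holomorphic, with operator norm $\|DF\|\le A$, where $A>0$. Any finite set of zeros of $F$ at which $|\det DF|\ge A^Ne^{-L}$ is $L$-separated.*

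*Proof.* For such a zero $x$, put $G_x(z)=\int_0^1DF(x+\tau(z-x))\,d\tau$. Then $F(z)=G_x(z)(z-x)$, so $G_x(y)$ is singular at every other zero $y$. Also $G_x(x)=DF(x)$ and $|\det G_x|\le A^N$. Take $g_x=\det G_x/\det DF(x)$. ∎

**Lemma 3.** *Let $T$ be $L$-separated.*

(i) *Let $V$ be a subspace of codimension at most $d$ in the space of bounded holomorphic functions on $\mathbb B_R$. Suppose that $|f(x)|\le\eta\|f\|_\infty$ for all $f\in V$ and $x\in T$. If $\eta e^L|T|<1$, then $|T|\le d$.*

(ii) *$|T|\le C(1+L/\log R)^N$.*

*Proof.* (i) If $|T|>d$, some combination $f=\sum_xb_xg_x$ with $\max|b_x|=1$ lies in $V$. Then $1=\max_T|f|\le\eta|T|e^L$, a contradiction.

(ii) Assume $|T|\ge2$, and choose $n\ge1$ with $n^N<|T|\le(n+1)^N$. The functions that vanish to order at least $n$ at the origin form a subspace of codimension at most $n^N$. By the Schwarz lemma, they satisfy the hypothesis of (i) with $\eta=R^{-n}$. Therefore $R^n\le e^L(n+1)^N\le Ce^LR^{n/2}$, which gives (ii). ∎

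### 3.2 Thinning

Let $\mathcal A$ be the Hilbert space of holomorphic functions on $\mathbb B_R$ that are square integrable for the normalized volume measure $d\mathrm v$. Let $K$ be its reproducing kernel. Put $K(T)=(K(x,y))_{x,y\in T}$, with $\det K(\emptyset)=1$, and define
$$
v(x\mid T)=\sup\{|g(x)|:\ \|g\|_{\mathcal A}\le1,\ g=0\text{ on }T\}.
$$
For $x\notin T$ we have $v(x\mid T)^2=\det K(T\cup\{x\})/\det K(T)$.

We use the theorem of Ohsawa and Takegoshi (1987) for extension from a point, as in Demailly (1992, proof of Proposition 3.1):

> There is $C_0=C_0(N)$ such that, for every plurisubharmonic $\varphi$ on $\mathbb B_R$ and every $x\in\mathbb B_R$ with $\varphi(x)>-\infty$, there is a holomorphic $g$ with $g(x)=1$ and $\int|g|^2e^{-\varphi}d\mathrm v\le C_0^2e^{-\varphi(x)}$.

By scaling, $C_0$ does not depend on $R$.

**Lemma 4.** *Let $q\ge1$ be an integer. If a bounded holomorphic function $f$ vanishes to order at least $Nq$ at every point of $T$, then*
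$$|f(x)|\le\big(C_0\,v(x\mid T)\big)^q\,\|f\|_\infty .$$

*Proof.* Assume $\|f\|_\infty=1$ and $f(x)\ne0$. Apply the extension theorem with $\varphi=(2/q)\log|f|\le0$. Near $y\in T$ we have $e^{-\varphi(z)}\ge c|z-y|^{-2N}$, which is not integrable. Hence $g$ vanishes on $T$. Since $\varphi\le0$, we also have $\|g\|_{\mathcal A}\le C_0|f(x)|^{-1/q}$. Thus $v(x\mid T)\ge|f(x)|^{1/q}/C_0$. ∎

The next result is the key to the paper. It reduces the logarithmic cost of interpolation by any given factor, while keeping a proportion of the points that depends only on that factor and on $N$. Write $\|P\|_1$ for the sum of the moduli of the coefficients of a polynomial $P$.

**Proposition 2.** *Let $T$ be non-empty and $L$-separated, and suppose*
$$\max\{C,\ \log R,\ \log|T|\}\le\lambda\le L.$$
*Then there is a subset $T_0\subset T$ with*
$$m:=|T_0|\ge c(\lambda/L)^N|T|,$$
*and there are polynomials $P_x$, $x\in T_0$, with $P_x(y)=\delta_{xy}$ on $T_0$ and*
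$$
\deg P_x\le C\min\{\lambda/\log R,\ m\},\qquad\|P_x\|_1\le e^{C\lambda}.
$$

*Proof.* Choose $T_0\subset T$ to maximize $e^{2\lambda|T_0|}\det K(T_0)$. It is non-empty because $K(x,x)\ge1$. Adding or removing one point cannot increase this quantity, so
$$
v(x\mid T_0)\le e^{-\lambda}\quad(x\in T),\qquad v(x\mid T_0\setminus\{x\})\ge e^{-\lambda}\quad(x\in T_0).\tag{5}
$$

*Size of $T_0$.* Put $q=\lceil6L/\lambda\rceil$. Let $V$ consist of the bounded holomorphic functions that vanish to order at least $Nq$ on $T_0$. Its codimension is at most $(Nq)^Nm$. By Lemma 4 and (5), every $f\in V$ satisfies, on $T$,
$$|f|\le(C_0e^{-\lambda})^q\|f\|_\infty\le e^{-q\lambda/2}\|f\|_\infty\le e^{-3L}\|f\|_\infty .$$
Since $|T|\le e^L$, Lemma 3(i) gives $|T|\le(Nq)^Nm$. This is the claimed bound on $m$.

*The polynomials.* By (5), for each $x\in T_0$ there is $h_x\in\mathcal A$ with $h_x(y)=\delta_{xy}$ on $T_0$ and $\|h_x\|_{\mathcal A}\le e^\lambda$. We have $|h_x|\le2^Ne^\lambda$ on $\mathbb B_{R/2}$. Cauchy's estimates then bound its Taylor coefficient of index $\alpha$ by
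$$2^Ne^\lambda(2\sqrt N/R)^{|\alpha|}\le2^Ne^\lambda4^{-|\alpha|}R^{-|\alpha|/2}.$$

Let $Q_x$ be the Taylor polynomial of $h_x$ of degree $n=\lceil6\lambda/\log R\rceil$. Then $\|Q_x\|_1\le3^Ne^\lambda$, and on the unit ball
$$|Q_x-h_x|\le3^Ne^{-2\lambda}\le1/(2m).$$
So the matrix $(Q_x(y))_{x,y\in T_0}$ is invertible, and its inverse has absolute row sums at most 2. Applying the inverse to the $Q_x$ gives polynomials of degree at most $n$, with values $\delta_{xy}$ on $T_0$ and coefficient sums at most $2\cdot3^Ne^\lambda$.

Finally, replace each power $z_a^p$ by its remainder modulo $\prod_{y\in T_0}(z_a-y_a)$. This does not change values on $T_0$. The remainder has degree at most $\min(p,m-1)$. By Newton's interpolation formula, its coefficient sum is at most $\sum_i\binom pi2^i=3^p$. The resulting polynomials have degree at most $\min(n,Nm)$ and coefficient sums at most $2\cdot3^{N+n}e^\lambda\le e^{C\lambda}$. ∎

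## 4 Local Domain

### 4.1 Number of critical points

For $k\ge2$, define
$$
\Lambda(k)=\begin{cases}k^{1+1/N}\log k&\text{if }X\text{ has finite order},\\[2pt] k^{1+1/N}(\log k)^{-N}&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c,C>0$ such that*
$$
\mathbb P[\mathcal N(D)\ge k]\le Ce^{-c\Lambda(k)},\qquad k\ge2.
$$
*In particular, $\mathbb E[e^{t\mathcal N(D)}]<\infty$ for every $t$.*

*Proof.* Cover $\overline D$ by finitely many small balls. Both assumptions are preserved by translations and dilations. We may therefore assume that $D$ is the unit ball of $\mathbb R^N$ and that $\overline{\mathbb B}_{R_0}\subset\Omega$. We may also assume that $k$ is large.

If $X$ has finite order, take $R=k^\gamma$ with $\gamma=\min\{1,1/(N\beta)\}$. Otherwise take $R=R_0$. For small constants $c_0,c_1$ chosen below, put
$$
\ell_0=c_0k^{1/N}\log R,\qquad\sigma=c_1\frac{\log R}{\log k}.
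$$
In both cases $\sigma^Nk\ell_0\ge c\Lambda(k)$ and $\sigma\ell_0/\log k\to\infty$.

*Step 1: the size of the field.* Let $A=\sup_{\mathbb B_R}\|\nabla^2X\|$. In the finite order case, Cauchy's estimates give $\log\mathbb E[A]\le Ck^{1/N}=o(\ell_0)$. In the other case, $\mathbb E[A]\le C$. By Gaussian concentration,
$$
\mathbb P[A^N>e^{\ell_0}]\le2\exp(-ce^{\ell_0/N})\le e^{-\Lambda(k)}.
$$
Suppose from now on that $A^N\le e^{\ell_0}$, and fix $k$ non-degenerate critical points in $D$.

*Step 2: most of the points are flat.* By Lemma 2, the points with $J<\ell_0$ form a $2\ell_0$-separated set. By Lemma 3(ii), there are at most $k/2$ of them if $c_0$ is small. Since $\sum_{i\ge0}2^{-i/2}<4$, there is an $i\ge0$ such that, with $\ell=2^i\ell_0$, the set $T$ of chosen points with $\ell\le J<2\ell$ satisfies
$$|T|\ge2^{-i/2}k/8.$$

*Step 3: thinning.* By Lemma 2, $T$ is $3\ell$-separated. Apply Proposition 2 with $\lambda=\sigma\ell$. It gives a subset $T_0$ whose size $m$ satisfies
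$$
m\ell\ge c\,2^{i/2}\sigma^Nk\ell_0\ge c\,2^{i/2}\Lambda(k).\tag{6}
$$
Insert the polynomials of Proposition 2 in (2). The polynomial factor in (2) then has degree $d\le C\min\{\lambda/\log R,k\}$ and coefficient sum at most $e^{C\lambda}$. By Assumption 2,
$$
\|f_{x,a}\|_{\mathcal H}\le e^{C\lambda}(2+d)^{C(1+d)}\le\exp\Big(C\lambda\frac{\log k}{\log R}\Big)=e^{Cc_1\ell},
$$
where $C$ does not depend on $c_1$. Here $\Xi$ is the identity matrix. If $c_1$ is small, (4) gives $\det\Sigma(T_0)>e^{-m\ell}$.

*Step 4: conclusion.* We have shown that $E(m,2^i\ell_0)$ occurs for some pair $(i,m)$ satisfying (6). By Lemma 1, this has probability at most
$$
\sum_{i\ge0}\sum_{m\ge1}\frac{|D|^m}{m!}e^{-c2^{i/2}\Lambda(k)}\le Ce^{-c\Lambda(k)}.
$$
The last assertion of the theorem follows because $\Lambda(k)/k\to\infty$. ∎

The mean function enters the proof only through $A$. The constants are therefore uniform over families of signals that obey a common bound on $\Omega$, or a common growth bound in the finite order case.

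### 4.2 Exact power formula

**Theorem 2.** *Under Assumptions 1 and 2, for every threshold $u$,*
$$
\mathbb P[M_u\ge1]=\sum_{j=1}^\infty(-1)^{j+1}S_j(u),
$$
*where $S_j(u)$ is the integral (3). The odd partial sums are upper bounds and the even partial sums are lower bounds. For all $n\ge1$,*
$$
\sup_u\Big|\mathbb P[M_u\ge1]-\sum_{j=1}^n(-1)^{j+1}S_j(u)\Big|\le Ce^{-c\Lambda(n+1)}.
$$
*If $D$ is a rectangle, the same statements hold for $\mathbb P[\max_{\overline D}X>u]$ when $S_j(u)$ is replaced by $\mathbb E\binom{M_u^*}{j}$. Here $M_u^*$ counts the local maxima above $u$ of $X$ restricted to $\overline D$, including those on the boundary.*

*Proof.* Bonferroni's inequalities give the alternating bounds and show that the error after $n$ terms is at most $S_{n+1}(u)$. By Theorem 1, for $j\ge2$,
$$
S_j(u)\le\mathbb E\binom{\mathcal N(D)}{j}\le\sum_{k\ge j}2^k\,\mathbb P[\mathcal N(D)\ge k]\le Ce^{-c\Lambda(j)}.
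$$

For a rectangle, $\{\max_{\overline D}X>u\}=\{M^*_u\ge1\}$. Each point counted by $M_u^*$ is a vertex or a critical point of $X$ restricted to an open face. These restrictions satisfy Assumptions 1 and 2 in dimension at most $N$, and they have finite order if $X$ does. So the bound of Theorem 1 also holds for $M_u^*$. ∎

For Gaussian-kernel noise, an error $\epsilon$ is thus reached after $o\big((\log(1/\epsilon))^{N/(N+1)}\big)$ terms, simultaneously for all thresholds.

### 4.3 Sharpness

Neither rate in Theorem 1 can be improved, even for local maxima alone. Nor can analyticity be replaced by infinite differentiability.

**Theorem 3.** *Let $\theta=0$.*

(i) *If $Z$ has finite order and satisfies Assumption 2, then for large $k$,*
$$\mathbb P[M_{-\infty}\ge k]\ge\exp(-Ck^{1+1/N}\log k).$$

(ii) *There is a stationary field satisfying Assumptions 1 and 2 such that, for large $k$,*
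$$\mathbb P[M_{-\infty}\ge k]\ge\exp(-Ck^{1+1/N}(\log k)^{-N}).$$

(iii) *There is a stationary $C^\infty$ field satisfying Assumption 2 for which the series (1) diverges at $u=-\infty$.*

*Proof.* We first record a small ball estimate. Let $Z$ have finite order, and let $Q$ be a cube, rescaled to $[-1,1]^N$. For large $L$,
$$
\mathbb P\big[\sup\nolimits_Q|Z|\le e^{-L}\big]\ge\exp\big(-CL^{N+1}(\log L)^{-N}\big).\tag{7}
$$
Indeed, by Cauchy's estimates the Taylor coefficient $Z_\alpha$ has standard deviation at most $C(1+|\alpha|)^{-c|\alpha|}$. The event in (7) holds if $|Z_\alpha|\le2^{-N-|\alpha|}e^{-L}$ for all $\alpha$. By Šidák's inequality, the probability of this intersection is at least the product of the individual probabilities. The factors with $|\alpha|\le CL/\log L$ are each at least $e^{-CL}$. The product of the remaining factors is bounded below. This proves (7).

(i) Rescale a small cube in $D$ to $Q=[-1,1]^N$, chosen so that $\operatorname{Re}[\psi/\psi(0)]\ge1/2$ on $Q$. Let $t_n$ be the Chebyshev polynomial of degree $n$, and put
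$$h(s)=\operatorname{Re}[\psi(s)/\psi(0)]\prod_{a}t_n(s_a).$$
For large $n$ there are at least $cn^N$ disjoint open boxes in $Q$ such that $h$ vanishes on the boundary of each and reaches $1/2$ inside it. By Assumption 2, $\|\eta h\|_{\mathcal H}\le1$ for $\eta=e^{-Cn\log n}$.

If $\sup_Q|Z-\eta h|\le\eta/5$, then $Z$ has a local maximum in every box. By the Cameron–Martin formula and symmetry, this event has probability at least $e^{-1/2}\,\mathbb P[\sup_Q|Z|\le\eta/5]$. By (7), this is at least $\exp(-Cn^{N+1}\log n)$. Take $n$ of order $k^{1/N}$.

(ii) and (iii). Let $Z_0$ be Gaussian-kernel noise, and let
$$
Z(s)=Z_0(s)+\sum_{i\ge1}e^{-L_i}\sum_{a=1}^N\big(\xi_{ia}\cos2^is_a+\xi'_{ia}\sin2^is_a\big),
$$
with independent standard Gaussian coefficients. Take $L_i=2^i$ for (ii) and $L_i=i^2$ for (iii). Proposition 1 gives the required assumptions, and the second field is $C^\infty$.

For large $i$, consider the event that $\xi_{ia}\in[1,2]$ for all $a$, and that all the remaining terms together are at most $e^{-L_i}/2$ in modulus on $D$. Then $Z$ has a local maximum in each period cell contained in $D$ and centered at a maximum of $\sum_a\cos2^is_a$. This gives at least $c2^{iN}$ local maxima.

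To bound the probability of this event, apply (7) to $Z_0$. Make each of the other $O(i)$ coefficients of index at most $i$ smaller than $e^{-2L_i}$. The terms of higher index are negligible with probability at least $1/2$. Hence
$$
\mathbb P[M_{-\infty}\ge c2^{iN}]\ge\exp\big(-CL_i^{N+1}(\log L_i)^{-N}-CiL_i\big).
$$
With $L_i=2^i$, this proves (ii). With $L_i=i^2$, put $k=\lfloor c2^{iN}\rfloor$ and $j=\lfloor k/2\rfloor$. Then $S_j(-\infty)\ge\binom kj\exp(-Ci^{2N+2})\to\infty$, which proves (iii). ∎

## 5 Large Domain

When a whole image is searched, the dependence of the bounds on the volume matters. In this section $D=(0,r)^N$ with $r\ge1$, and constants do not depend on $r$.

**Assumption 3.** $Z$ is stationary, with a spectral density between $ce^{-C|\omega|^2}$ and $Ce^{-c|\omega|^2}$. The mean is entire, with $\|\nabla^2\theta(z)\|\le Ce^{C|\operatorname{Im}z|^2}$.

This covers noise smoothed with any non-degenerate Gaussian kernel, and zero, paraboloidal or Gaussian means.

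### 5.1 Number of flat critical points

For an entire function $f$ and $y\in\mathbb Z^N$, put
$$
a_y(f)=\sup\{|f(z)|e^{-b|\operatorname{Im}z|^2}:\ |\operatorname{Re}z-y|\le2NR_0\},
\qquad
\mathcal E=\sum_ye^{-\operatorname{dist}(y,D)}a_y(Z)^2 .
$$
The upper bound on the spectral density gives $\mathbb E|Z(z)|^2\le Ce^{C|\operatorname{Im}z|^2}$. By Plancherel's theorem, it also gives $\int|h(s+is')|^2ds\le Ce^{C|s'|^2}\|h\|^2_{\mathcal H}$. Fix $b$ large. The mean value inequality then yields
$$
\mathbb E[a_y(Z)^2]\le C,\qquad\sum_ya_y(h)^2\le C\|h\|_{\mathcal H}^2\quad(h\in\mathcal H).\tag{8}
$$
Gaussian concentration for the seminorm $\sqrt{\mathcal E}$ gives
$$
\mathbb P[\mathcal E>t]\le e^{-ct},\qquad t\ge C|D|.\tag{9}
$$

**Proposition 3.** *Under Assumption 3, let $\ell_0\ge C$ and $t\ge C|D|$. With probability at least $1-Ce^{-ct}$, we have $\mathcal E\le t$ and the critical points in $D$ satisfy*
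$$
\#\{J\ge\ell_0\}\le t/\ell_0,\qquad\#\{J<\ell_0\}\le C\big(\ell_0+r\sqrt{\ell_0}\big)^N+t/\ell_0 .
$$

*Proof.* By (9), we may assume $\mathcal E\le t$. Let $\ell\ge\ell_0$, $\lambda=\sigma\ell$ and $\rho=\sqrt\lambda$. The small constant $\sigma$ is chosen first, and $\ell_0$ is large in terms of it. The constants in the factors $e^{C\lambda}$ below do not depend on $\sigma$.

*Step 1: tame and wild cubes.* Tile $\mathbb R^N$ by cubes of diameter $\rho$, and keep those that meet $D$. For a cube $Q$ with center $s_Q$, we apply Section 3 with $R=R_0$ in the variable $(z-s_Q)/\rho$. Let $A_Q$ be the supremum of $\|\nabla^2X\|$ over $|z-s_Q|<R_0\rho$. By Cauchy's estimates,
$$
A_Q\le e^{C\lambda}(1+\mathcal E_Q)^{1/2},
$$
where $\mathcal E_Q$ is the part of the sum $\mathcal E$ with $|y-s_Q|\le C\rho$. These index sets have bounded overlap, so $\sum_Q\mathcal E_Q\le Ct$.

Call $Q$ *tame* if $A_Q^N\le e^\ell$, and *wild* otherwise. In a tame cube, the critical points with $J<2\ell$ are $3\ell$-separated by Lemma 2. By Lemma 3(ii), there are at most $C\ell^N$ of them.

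If $\sigma$ is small, a wild cube has $1+\mathcal E_Q\ge e^{\ell/N}$. The same two lemmas bound its number of critical points with $J<2\ell$ by
$$C\log^N(1+\mathcal E_Q)\le C\mathcal E_Q^{1/2}\le C\mathcal E_Qe^{-\ell/(2N)}.$$
So the wild cubes contain at most $Cte^{-\ell/(2N)}$ such points in total. There are at most $C(1+r/\sqrt\ell)^N$ cubes. Taking $\ell=\ell_0$ proves the bound on $\#\{J<\ell_0\}$.

*Step 2: joint thinning.* Suppose the tame cubes contain $n\ge1$ critical points of $D$ with $\ell\le J<2\ell$. We claim that $E(m,\ell)$ occurs for some $m\ge cn$.

Apply Proposition 2 to these points in each tame cube. Index the cubes by $\mathbb Z^N$, and keep only the residue class, modulo a large constant $K_0$, that contains the most selected points. This leaves a set $T_0$ of $m\ge cn$ points.

Take $\psi(s)=e^{-b'|s|^2}$ with $b'$ small. The lower bound on the spectral density, together with Cauchy's estimates for the Fourier transform of $\psi$, gives
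$$\|s^\alpha\psi\|_{\mathcal H}\le C^{1+|\alpha|}|\alpha|^{|\alpha|/2}.$$
For $x\in T_0\cap Q$, define $f_{x,a}$ by (2), using $\psi(\cdot-s_Q)$ and $P_x((\cdot-s_Q)/\rho)$. The degree is at most $C\lambda=C\rho^2$, and $\psi(x-s_Q)\ge e^{-b'\lambda}$. Therefore $\|f_{x,a}\|_{\mathcal H}\le e^{C\lambda}$.

At the points of $T_0\cap Q$, the gradients of $f_{x,a}$ are as in Section 2.2. A point $y\in T_0$ in another cube has $|y-s_Q|=\tau\rho$ with $\tau\ge cK_0$. For large $K_0$,
$$
|\nabla f_{x,a}(y)|\le\exp\{C\lambda(1+\log\tau)-b'\tau^2\lambda\}\le e^{-b'\tau^2\lambda/2}.
$$
Each cube holds at most $C\ell^N$ points of $T_0$. So for large $\ell$, the off-diagonal entries of $\Xi$ belonging to each $f_{x,a}$ have absolute sum at most $1/2$. Hence $|\det\Xi|\ge2^{-Nm}$. For small $\sigma$, (4) gives
$$\det\Sigma(T_0)\ge4^{-Nm}e^{-C\sigma m\ell}>e^{-m\ell},$$
which proves the claim.

*Step 3: conclusion.* Take $\ell=2^i\ell_0$ for $i\ge0$. By Step 1, the points with $\ell\le J<2\ell$ that lie in wild cubes number at most $t/(2\ell_0)$, summed over $i$. If $\#\{J\ge\ell_0\}>t/\ell_0$, then some $i$ has $n\ge2^{-i/2}t/(8\ell_0)$. By Step 2, $E(m,\ell)$ occurs with $m\ell\ge c2^{i/2}t$. By Lemma 1, this has probability at most
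$$e^{|D|}\sum_{i\ge0}e^{-c2^{i/2}t}\le Ce^{-ct},$$
since $t\ge C|D|$. ∎

### 5.2 Exponential moments

**Theorem 4.** *Under Assumption 3, for all $k\ge C|D|$,*
$$
\mathbb P[\mathcal N(D)\ge k]\le C\exp\Big(-ck\min\big\{(k/|D|)^{2/N},\,k^{1/N}\big\}\Big).
$$
*Consequently, for every $\tau>0$ there is a constant $C_\tau$ with $\mathbb E[e^{\tau\mathcal N(D)}]\le e^{C_\tau|D|}$.*

*Proof.* Take $\ell_0=c\min\{(k/|D|)^{2/N},k^{1/N}\}$, with $c$ so small that the term $C(\ell_0+r\sqrt{\ell_0})^N$ in Proposition 3 is at most $k/4$. Take $t=k\ell_0/4$. Both choices are admissible when $k\ge C|D|$. Proposition 3 then gives $\mathcal N(D)\le3k/4$ with probability at least $1-Ce^{-ck\ell_0}$. The moment bound follows by summation, because $\ell_0\ge c(k/|D|)^{1/N}$. ∎

### 5.3 Concentration of the number of peaks

The last result is a counterpart, for peaks in any dimension, of the theorem of Basu et al. (2020). Its proof follows the stability and isoperimetry scheme of Nazarov and Sodin (2009). Proposition 3 supplies the control of unstable points that the scheme needs.

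**Theorem 5.** *Under Assumption 3 with $\theta=0$, for every $u\in[-\infty,\infty)$ and $\epsilon>0$ there are $c,C>0$ such that*
$$
\mathbb P\big[\,|M_u-\mathbb E[M_u]|>\epsilon|D|\,\big]\le Ce^{-c|D|}.
$$

*Proof.* We may assume that $r$ is large. Let $D^-\subset D\subset D^+$ be the concentric cubes with sides $r-2$ and $r+2$. By (3), the function $\mu(u)=\mathbb E[M_u]/|D|$ is continuous and does not depend on $D$. Choose $\delta>0$ with $|\mu(u\pm\delta)-\mu(u)|\le\epsilon$.

Apply Proposition 3 to $D^+$, with $t=C_1|D|$ for a large constant $C_1$ and with a large fixed $\ell_0\ge C_1/\epsilon$. Let $\mathcal G$ be the set of paths that satisfy its conclusions and have only non-degenerate critical points. Then $\mathbb P[Z\notin\mathcal G]\le Ce^{-c|D|}$.

*Stability.* We claim that there is $\kappa>0$ with the following property. Let $\zeta,\zeta'\in\mathcal G$ satisfy $\|\zeta-\zeta'\|_{\mathcal H}\le\kappa|D|^{1/2}$. Then all but $2\epsilon|D|$ of the local maxima of $\zeta$ in $D^+$ can be matched injectively with local maxima of $\zeta'$. Each match lies at distance less than 1 and is lower by at most $\delta$.

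First discard the maxima with $J\ge\ell_0$. There are at most $\epsilon|D|$ of them.

Next, call the unit cube centered at $y\in\mathbb Z^N$ *bad* if $a_y(\zeta)>K_1$ or $a_y(\zeta-\zeta')>\kappa'$. By (8) and $\mathcal E\le t$, at most $C|D|(K_1^{-2}+\kappa^2/\kappa'^2)$ bad cubes meet $D^+$. By Lemmas 2 and 3, a unit cube contains at most $C(\ell_0)(1+a_y(\zeta))$ critical points with $J<\ell_0$. By the Cauchy–Schwarz inequality, the bad cubes contain at most $\epsilon|D|$ such points if $K_1$ is large and $\kappa/\kappa'$ is small. Discard these as well.

At each remaining maximum, the Hessian determinant is at least $e^{-\ell_0}$ in modulus, and the nearby derivatives of order at most three are bounded by $CK_1$. So there are $\varrho\in(0,1)$ and $c_2>0$, depending only on $K_1$ and $\ell_0$, such that $\nabla^2\zeta\preceq-c_2I$ within distance $2\varrho$ of the maximum. The balls of radius $\varrho$ about these maxima are disjoint. If $\kappa'<\min\{\delta,c_2\varrho^2/4\}$, each ball contains a local maximum of $\zeta'$ of the required height. Choosing $K_1$, then $\kappa'$, then $\kappa$ proves the claim.

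*Isoperimetry.* Let $\mathcal G_0$ consist of the paths in $\mathcal G$ that have

- at least $(\mu(u)-2\epsilon)|D|$ local maxima above $u+\delta$ in $D^-$, and
- at most $(\mu(u)+2\epsilon)|D|$ local maxima above $u-\delta$ in $D^+$.

Since $Z$ has a spectral density, it is ergodic. The ergodic theorem gives $\mathbb P[Z\in\mathcal G_0]\ge1/2$ for large $r$. By the Gaussian isoperimetric inequality, $Z$ lies within $\mathcal H$-distance $\kappa|D|^{1/2}$ of some $\zeta\in\mathcal G_0$ with probability at least $1-e^{-\kappa^2|D|/2}$.

If also $Z\in\mathcal G$, apply the claim to the pairs $(\zeta,Z)$ and $(Z,\zeta)$. This gives $\big|M_u-\mu(u)|D|\big|\le4\epsilon|D|$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof. ∎

## 6 Discussion

### 6.1 Power calculations

Theorem 2 requires no limiting regime, no isotropy and no symmetry of the signal. The approximation $\mathbb E[M_u]$ is the first member of a convergent sequence of bounds, and any two consecutive members enclose the power. Under the null hypothesis, the same series gives the exact type I error.

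The $j$th term is an integral over $Nj$ spatial variables, and the constants in Theorem 2 have not been optimized. We make no claim about numerical cost. In practice, the gap between consecutive partial sums is the natural measure of error.

### 6.2 Assumptions and open questions

Theorem 3(iii) shows that some condition beyond smoothness is needed. Our proofs do not cover Matérn noise, which is not analytic. They also do not cover monochromatic waves, which fail Assumption 2. We have not determined the leading constant in the logarithmic tail, and we have not proved a lower bound matching Theorem 4.

## References

Ancona, M. and Letendre, T. (2023). Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.

Azaïs, J.-M. and Pham, V.-H. (2013). The record method for two and three dimensional parameters random fields. arXiv:1302.1017.

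Azaïs, J.-M. and Wschebor, M. (2002). The distribution of the maximum of a Gaussian process: Rice method revisited. In *In and Out of Equilibrium*, Progr. Probab. 51. Birkhäuser.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Basu, R., Dembo, A., Feldheim, N. and Zeitouni, O. (2020). Exponential concentration for zeroes of stationary Gaussian processes. *Int. Math. Res. Not.*

Beliaev, D., McAuley, M. and Muirhead, S. (2024). A central limit theorem for the number of excursion set components of Gaussian fields. *Ann. Probab.* 52.

Buhovsky, L., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljević, V. (2024). Persistent transcendental Bézout theorems. *Forum Math. Sigma* 12.

Cheng, D. and Schwartzman, A. (2017). Multiple testing of local maxima for detection of peaks in random fields. *Ann. Statist.* 45.

Cheng, D. and Schwartzman, A. (2018). Expected number and height distribution of critical points of smooth isotropic Gaussian random fields. *Bernoulli* 24.

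Cornalba, M. and Shiffman, B. (1972). A counterexample to the "transcendental Bezout problem". *Ann. of Math.* 96.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1.

Gass, L. and Stecconi, M. (2024). The number of critical points of a Gaussian field: finiteness of moments. *Probab. Theory Related Fields* 190.

Green, A. and Taylor, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

Krishnapur, M. (2006). Overcrowding estimates for zeroes of planar and hyperbolic Gaussian analytic functions. *J. Stat. Phys.* 124.

Kuriki, S., Matsubara, T. and Iso, S. (2026). Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions. arXiv:2607.23903.

Nazarov, F. and Sodin, M. (2009). On the number of nodal domains of random spherical harmonics. *Amer. J. Math.* 131.

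Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. *Math. Z.* 195.

Priya, L. (2020). Overcrowding estimates for zero count and nodal length of stationary Gaussian processes. arXiv:2012.10857.

Skoda, H. (1977). Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques. *Lecture Notes in Math.* 578. Springer.

Waldschmidt, M. (1977). Propriétés arithmétiques de fonctions de plusieurs variables (II). *Lecture Notes in Math.* 578. Springer.

Zhao, Y., Cheng, D. and Schwartzman, A. (2023). An approximation to peak detection power using Gaussian random field theory. arXiv:2301.04830.
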